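# Smooth Isolation by Distance Can Mimic Only a Bounded Number of Separated Populations

Claude

*Autonomous unpublished manuscript*

Keywords: Separation Condition, Isolation by Distance, Principal Component Analysis, Inbreeding Coefficient, Principal Angles

## Abstract

François and Gain related Wright's $F_{ST}$ to principal component analysis (PCA) for $K$ discrete populations under a separation condition: the $(K-1)$th between-population eigenvalue must exceed the first within-population eigenvalue. We ask whether a continuous population can meet this condition when the labels are chosen freely, even after seeing the genotypes. We consider a bounded Lipschitz habitat of any dimension, with smoothly varying density and dispersal, where the covariance of allele frequencies is a strictly decreasing function of the diffusion operator. We prove that no partition into $K\ge K_0$ populations is separated. The number $K_0$, which is not explicit, depends on the habitat and not on the decreasing function. For each fixed $K\ge K_0$, all labellings of a sample fail the condition with probability tending to one as the numbers of individuals and independent loci grow. The reason is that some combination of the first $K-1$ components has less than half of its variance between populations. In two or more dimensions, this fraction tends to zero as $K$ grows if the populations are geographically compact. On a uniform line with genetic distance proportional to geographic distance, a separated partition into $K\geq 2$ intervals exists exactly when $K\le5$.

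## Author's summary

Clustering methods can find populations in data that contain only geographic gradients. The separation condition offers a check on such results, and this study examines how far the check can be trusted. A simple cline passes it with up to five populations. In a general model of smooth isolation by distance, however, the number of populations that can pass is bounded, whatever method assigns the labels.

## Introduction

Whether genetic variation is better described by clines or by clusters is an old question [1, 2]. Isolation by distance produces sinusoidal principal components [3], and it can lead clustering programs to report populations where there is no discontinuity [4].

François and Gain [5] gave a spectral criterion for the adequacy of a model with $K$ discrete populations. They split the centered or scaled genotype matrix into between- and within-population parts, $\mathbf Z=\mathbf Z_{ST}+\mathbf Z_S$, and they obtained the mean $F_{ST}$ from the spectrum of $\mathbf Z_{ST}$. Their link with PCA rests on the *separation condition*

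$$\sigma^2_{K-1}(\mathbf Z_{ST})>\sigma_1^2(\mathbf Z_S),\tag{1}$$

where $\sigma_k$ denotes the $k$th singular value. They studied false positives of (1) by simulating a single unstructured population, and they used (1) to choose between two and three groups in a spatially structured plant sample. This leaves open what (1) certifies when the population is continuous. Because (1) is unchanged by rescaling the covariance, even a very weak cline might pass for every $K$, given enough data and well-chosen labels.

The closest mathematical work does not settle this. The theory of spectral clustering shows that the leading eigenvectors of a well-clustered graph are close to cluster indicators [6], whereas we need an obstruction valid for all partitions. Pleijel's theorem [7] is an obstruction of a similar kind, but it concerns nodal domains. Recently, Ortega-Cerdà [8] and Wan [9] proved that balls of dimension at least two have no Riesz basis of exponentials, and Huang [10] deduced that stable sampling of spherical polynomials requires redundancy. Those results concern values at points, and their obstruction is absent in dimension one. A population defined from genotypes can be scattered over the whole habitat, and linear habitats are common.

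In this study, we bound the number of separated populations in smooth habitats, in every dimension and for arbitrary measurable partitions. We then obtain a stronger conclusion for compact populations in dimension at least two, by adapting the method of Ref. [8], and an exact answer for a linear cline cut into intervals.

## Results and Discussion

**Continuous habitats.** A *habitat* consists of a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, a probability measure $d\mu=\rho\,dx$, and a symmetric dispersal matrix $m(x)$. We assume that $\rho$ is positive, that $m$ is positive definite, and that both are smooth, on the closure of $\Omega$. The diffusion operator

$$\mathcal Du=-\rho^{-1}\nabla\cdot(\rho\, m\nabla u),$$

with reflecting (Neumann) boundary conditions, has eigenvalues $0=\nu_0<\nu_1\le\cdots$ and real orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$ in $L^2(\mu)$. Our model of isolation by distance is the covariance operator

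$$G=\sum_{j\ge1}g(\nu_j)\,\phi_j\otimes\phi_j,\tag{2}$$

where the *decay law* $g$ is any positive, strictly decreasing function tending to zero. Examples are $g(t)=1/t$ and $g(t)=1/(a+t)$ with $a>0$, with or without damping at short distances. The principal components are the $\phi_j$. In a uniform rectangle with isotropic dispersal, they are the cosine patterns of Ref. [3].

Genotypes are generated as follows. We sample $n$ haploid individuals at independent locations $x_i$ with law $\mu$. The $L$ loci have independent, identically distributed, continuous allele frequency surfaces $p:\Omega\to[0,1]$, independent of the locations, whose means $\bar p=\int p\,d\mu$ are bounded away from $0$ and $1$. Given these, the genotypes are independent Bernoulli variables with parameters $p(x_i)$. We assume that $\mathbb E[\tilde p\otimes\tilde p]=G$, where $\tilde p=(p-\bar p)/\sqrt{\bar p(1-\bar p)}$. For unscaled PCA, the denominator is omitted and the proofs are the same.

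**Partitions and separation.** Partition $\Omega$ into $K\ge2$ measurable sets $B_1,\dots,B_K$ of positive measure. The sets need not be connected or of similar size. Let $P$ be the orthogonal projection that replaces a function by its mean on each $B_k$. The two sides of (1) correspond to

$$b=\min\{\langle f,Gf\rangle: Pf=f,\ f\perp1,\ \|f\|=1\},\qquad w=\|(I-P)G(I-P)\|.$$

The partition is *separated* if $b>w$. We also define

$$r^2=\min\{\|Pu\|^2: u\in\operatorname{span}(\phi_1,\dots,\phi_{K-1}),\ \|u\|=1\}.$$

This is the smallest coefficient of determination obtained by regressing a combination of the first $K-1$ components on the labels. In the language of Ref. [5], it is the smallest $F_{ST}$ of a surrogate genotype built from those components. When eigenvalues are repeated, our statements hold for every choice of eigenbasis.

**A bound on the number of separated populations.** Our main result follows. All proofs are given in *Methods*.

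**Theorem 1.** *For every habitat, there are $K_0$ and $\varepsilon>0$ such that every partition into $K\ge K_0$ sets satisfies*

$$r^2\le\tfrac12-\varepsilon.$$

*No such partition is separated, for any decay law $g$.*

**Corollary.** *In the genotype model above, fix $K\ge K_0$ and let $n,L\to\infty$ at any relative rate. The probability that some labelling of the sample into $K$ nonempty groups satisfies (1) tends to zero.*

The corollary covers all labellings at once, so it applies after any clustering algorithm.

The value $1/2$ is the exact threshold. Separation implies $r^2>1/2$ (Lemma 1). Conversely, suppose that $r^2>1/2$ and $\nu_{K-1}<\nu_K$. If $g$ is close to the indicator of $[0,\nu_{K-1}]$, then $b$ is close to $r^2$ and $w$ is close to $1-r^2$, so the partition is separated.

The proof of Theorem 1 compares components just before the cutoff $K$ with components just after it. No averaging operator can distinguish suitable mixtures of the two kinds, even if it averages over distant places. If $r^2\ge1/2$, this forces the population means of some component to form an approximate eigenfunction of $\mathcal D$. A step function on such a partition cannot have that property.

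**Two or more dimensions.** Let $\ell$ be the mean distance between a random individual and a random member of the same population:

$$\ell=\sum_{k=1}^K\frac1{\mu(B_k)}\int_{B_k}\int_{B_k}|x-y|\,d\mu(x)\,d\mu(y).$$

A sequence of partitions is *geographically compact* if $\ell=O(K^{-1/d})$, as it is for a regular grid.

**Theorem 2.** *In a habitat of dimension $d\ge2$, every geographically compact sequence of partitions with $K\to\infty$ satisfies $r^2\to0$.*

Thus some combination of the leading components has almost no differentiation among the populations. Equivalently, some contrast between the populations is almost orthogonal to all of the first $K-1$ components.

**The linear cline.** Take $\Omega=(0,1)$, $\rho=m=1$ and $g(t)=\gamma/t$. This is the case $\mathbb E[(\tilde p(x)-\tilde p(y))^2]=\gamma|x-y|$, the linear growth of genetic distance expected in one-dimensional habitats [11].

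**Theorem 3.** *For the linear cline, every partition into $K$ intervals satisfies*

$$\frac bw\le\frac{\pi^2}{12}\left(1+3\tan^2\frac{\pi}{2K}\right),\tag{3}$$

*with equality for equal intervals. A separated partition into $K$ intervals therefore exists if and only if $K\le5$. For equal intervals,*

$$r^2=\left(\frac{\sin\theta}{\theta}\right)^2>\frac4{\pi^2},\qquad\theta=\frac{\pi(K-1)}{2K}.$$

Six intervals fail narrowly, with ratio $\pi^2(11-6\sqrt3)/6=0.9996\ldots$ (Table 1). The formula for $r^2$ shows that Theorem 2 is false in dimension one. It also gives $r^2>1/2$ for $K\le8$, so other decay laws allow eight separated intervals.

**Weak barriers.** A small departure from smoothness changes the answer. Cut the cline into $K$ equal intervals, and suppose that crossing a boundary adds $\beta\gamma/K$ to the genetic distance, which is $\beta$ times the distance across one interval. The proof of Theorem 3 then gives

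$$\frac bw=\pi^2\left(\frac{1+\beta}{4\cos^2(\pi/2K)}-\frac16\right).\tag{4}$$

This ratio exceeds one for every $K$ exactly when $\beta\ge4/\pi^2-1/3\approx0.072$.

**Conclusions.** Passing the separation condition with a few populations does not establish that they are discrete, since a cline cut in half has $b/w=3.29$. Passing it with sufficiently many populations is incompatible with model (2) on the given habitat, whatever the decay law.

Agreement between $F_{ST}$ and the sum of the leading PCA eigenvalues has no such property. In our genotype model, these quantities converge to $\operatorname{tr}(PG)$ and $\sum_{j=1}^{K-1}g(\nu_j)$. Both tend to $\operatorname{tr}G$ as the diameters of the populations shrink, although separation eventually fails.

Our proof gives no numerical value for $K_0$, and the corollary does not cover $K$ growing with $n$. We do not know whether five remains the limit on the linear cline for disconnected populations, or whether compactness is needed in Theorem 2.

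## Methods

**Separation and principal angles.** Let $\Pi$ project onto $\operatorname{span}(\phi_0,\dots,\phi_{K-1})$, and put $J=2P-I$. The projections $P$ and $\Pi$ have the same rank, and both fix the constants. Hence $r$ is the cosine of the largest principal angle between their ranges, and

$$\Pi P\Pi\ge r^2\Pi,\qquad P\Pi P\ge r^2P,\qquad \|P(I-\Pi)\|^2=\|P-\Pi\|^2=1-r^2.\tag{5}$$

The next lemma is a known consequence of the Davis–Kahan $\tan2\theta$ theorem [12]. We include a short proof.

**Lemma 1.** *Let $G$ be any compact positive semidefinite operator with $G1=0$. If $b>w$, then $\|Pu\|^2>1/2$ for every unit vector $u$ in the span of its first $K-1$ eigenvectors.*

*Proof.* Work on $1^\perp$, and take $w<\lambda<b$. By the min–max principle, exactly $K-1$ eigenvalues of $G$ exceed $\lambda$. Let $V$ be the span of their eigenvectors. The operator

$$J(G-\lambda)+(G-\lambda)J=2P(G-\lambda)P+2(I-P)(\lambda-G)(I-P)$$

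is positive definite. Let $u\in V$ be a unit eigenvector of the compression of $J$ to $V$, with eigenvalue $a$. Since $(G-\lambda)u\in V$, we have $0<\langle Ju,(G-\lambda)u\rangle=a\langle u,(G-\lambda)u\rangle$. Therefore $a>0$, and the compression of $2P-I$ is positive definite. ∎

**Rescaling the habitat.** In the proofs of Theorems 1 and 2, we dilate space by $\omega=\sqrt{\nu_{K-1}}$, which tends to infinity with $K$. The domain becomes $\omega\Omega$, the measure $\mu$ becomes $\rho(x/\omega)dx$, and the dispersal matrix becomes $m(x/\omega)$. We keep the symbols $\phi_j$ (renormalized), $B_k$, $P$ and $\Pi$. Kernels are taken with respect to $\mu$. Constants $c,C>0$ do not depend on $K$, and $D(x,R)$ denotes a ball.

Let $A$ be the square root of the new diffusion operator. Its eigenvalues are $t_j=\sqrt{\nu_j}/\omega$, so

$$\mathbf 1_{[0,1)}(A)\le\Pi\le\mathbf 1_{[0,1]}(A).\tag{6}$$

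The operators $e^{-sA^2}$ are Markov operators. We use the standard Gaussian bound for uniformly elliptic Neumann operators on Lipschitz domains [13, 14], which is preserved by the dilation:

$$0\le e^{-sA^2}(x,y)\le Cs^{-d/2}e^{-|x-y|^2/(Cs)},\qquad0<s\le1.\tag{7}$$

It implies $\sum_{t_j\le t}\phi_j(x)^2\le C(1+t)^d$. Consequently, $(1+A^2)^{-d}$ is uniformly bounded from $L^2$ to $L^\infty$. Also, the kernel $F_K$ of $F(A)$ is uniformly bounded whenever $F$ is bounded and compactly supported. Write

$$\kappa_F(z)=(2\pi)^{-d}\int F(|\xi|)e^{i\xi\cdot z}d\xi.$$

We need the following form of the local Weyl law.

**Lemma 2.** *For $F\in C_c^\infty(0,\infty)$ and $x\in\Omega$,*

$$\sup_{y\in\omega\Omega}\left|\rho(x)F_K(\omega x,y)-\frac{\kappa_F\big(m(x)^{-1/2}(y-\omega x)\big)}{\sqrt{\det m(x)}}\right|\longrightarrow0.$$

*In particular, $\omega^{-d}\operatorname{tr}F(A)\to c_0\kappa_F(0)$, where $c_0=\int_\Omega(\det m)^{-1/2}dx$.*

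*Proof.* Translate $\omega x$ to the origin, and let $A_0^2=-\nabla\cdot m(x)\nabla$ be the operator on $\mathbb R^d$ with frozen coefficients. For $v\in C_c^\infty(\mathbb R^d)$, we have $(1+A^2)v\to(1+A_0^2)v$ in $L^2$, and these limits are dense in $L^2(\mathbb R^d)$. Thus the resolvents converge strongly. By the Stone–Weierstrass theorem,

$$\|H(A)u-H(A_0)u\|_{L^2(\omega\Omega)}\to0$$

for every $H\in C_0[0,\infty)$ and $u\in L^2(\mathbb R^d)$.

Let $u\in C_c^\infty$. The function $v=F(A_0)u$ is a Schwartz function. Let $v_K$ be $v$ cut off smoothly at radius $\sqrt\omega$. Both $(1+A^2)^dF(A)u$ and $(1+A^2)^dv_K$ converge in $L^2$ to $(1+A_0^2)^dv$. Applying $(1+A^2)^{-d}$ to their difference shows that $F(A)u-v\to0$ uniformly on $\omega\Omega$.

The functions $F_K(\cdot,y)$ and $A^2F_K(\cdot,y)$ are uniformly bounded. By interior elliptic estimates [15], $F_K(\cdot,y)$ is Lipschitz on $D(0,1)$, uniformly in $y$ and large $K$. Take $u\ge0$ with Lebesgue integral one and support in $D(0,\delta)$. Then, uniformly in $y$,

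$$F(A)u(y)=\rho(x)F_K(0,y)+O(\delta)+o(1),\qquad v(y)=\frac{\kappa_F(m(x)^{-1/2}y)}{\sqrt{\det m(x)}}+O(\delta).$$

Let $K\to\infty$ and then $\delta\to0$. The trace formula follows by dominated convergence. ∎

**The two sides of the cutoff.** For probability weights $\alpha_j^-$ and $\alpha_j^+$, put $\tau^\pm(W)=\sum_j\alpha_j^\pm\langle\phi_j,W\phi_j\rangle$.

**Lemma 3.** *For large $K$, there are numbers $\eta_K\to0$ and probability weights such that:*

1. *$\alpha^-$ is supported on $1-\eta_K<t_j<1$, and $\alpha^+$ on $1<t_j<1+\eta_K$;*
2. *$\max_j\alpha^\pm_j\le\omega^{1/2-d}$;*
3. *$\tau^+(W)-\tau^-(W)\to0$, uniformly over all Markov kernels $W(x,y)$.*

*Proof.* Fix $0<\eta<1$. Choose nonnegative smooth functions $F_i^-$ and $F_i^+$, compactly supported in $(1-\eta/i,1)$ and $(1,1+\eta/i)$, with $\kappa_{F_i^\pm}(0)=1$. The functions $\kappa_{F_i^\pm}$ lie in $C_0(\mathbb R^d)$ and are bounded by one. As $i\to\infty$, both sequences converge pointwise to the Fourier transform of the uniform law on the unit sphere. Their difference therefore tends to zero weakly in $C_0(\mathbb R^d)$. By Mazur's lemma, there are finite convex combinations $F^\pm$ with $\|\kappa_{F^+}-\kappa_{F^-}\|_\infty\le\eta$.

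Set $\alpha_j^\pm=F^\pm(t_j)/\operatorname{tr}F^\pm(A)$. Both traces are asymptotic to $c_0\omega^d$, so property 2 holds for large $K$. Let

$$\Delta(x,y)=\sum_j(\alpha_j^+-\alpha_j^-)\phi_j(x)\phi_j(y).$$

For a Markov kernel $W$, Lemma 2 and dominated convergence give

$$|\tau^+(W)-\tau^-(W)|=\left|\iint W\Delta\,d\mu\,d\mu\right|\le\int\sup_y|\Delta(x,y)|\,d\mu(x)\le\eta+o(1).$$

Finally, let $\eta=\eta_K$ decrease to zero sufficiently slowly. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to prove the bound on $r^2$. Suppose it fails. Then there are partitions and eigenbases, with $K\to\infty$, such that $2r^2-1\ge-\delta$ and $0\le\delta=\delta_K\to0$. Put $T=e^{-A^2}$.

*Step 1: population means concentrate at the cutoff frequency.* By (5),

$$\Pi J\Pi\ge-\delta\Pi,\qquad(I-\Pi)J(I-\Pi)\le\delta(I-\Pi).$$

Hence $\tau^-(J)\ge-\delta$ and $\tau^+(J)\le\delta$. Since $P$ has a Markov kernel, Lemma 3 shows that both quantities tend to zero.

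For $-\delta\le a\le1$ and $\delta\leq 1$, we have $a^2\le a+2\delta$. Applying this inequality to $\Pi J\Pi$ and to $-(I-\Pi)J(I-\Pi)$ yields

$$\sum_j\alpha_j^-\|\Pi J\phi_j\|^2\to0,\qquad\sum_j\alpha_j^+\|(I-\Pi)J\phi_j\|^2\to0.\tag{8}$$

Define

$$h(t)=(1-e^{1-t^2})^2+(t^2-1)^2e^{2-2t^2}.$$

Let $h_-=h\mathbf 1_{[0,1)}$ and $h_+=h\mathbf 1_{(1,\infty)}$. Because $h(1)=0$, both extend continuously to $[0,\infty]$. By (6), $h_-(A)\le C\Pi$ and $h_+(A)\le C(I-\Pi)$. Since $P\phi_j=(\phi_j+J\phi_j)/2$,

$$\langle P\phi_j,h_-(A)P\phi_j\rangle\le h_-(t_j)+C\|\Pi J\phi_j\|^2.$$

The same inequality holds with $h_+$ and $I-\Pi$. Thus (8) gives

$$\tau^-(Ph_-(A)P)\to0,\qquad\tau^+(Ph_+(A)P)\to0.$$

The function $h_+$ is a uniform limit of polynomials in $e^{-t^2}$, and each $PT^iP$, $i\ge0$, has a Markov kernel. Lemma 3 therefore allows us to replace $\tau^+$ by $\tau^-$ in the second limit. Adding the two limits, we obtain

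$$\tau^-(Ph(A)P)\to0.\tag{9}$$

*Step 2: a fixed fraction of every population is locally concentrated.* By (5) and (6), each population $B$ satisfies

$$\langle\mathbf 1_B,T\mathbf 1_B\rangle\ge e^{-1}r^2\mu(B)\ge\mu(B)/10$$

for large $K$. Using (7), fix $R$ so that $\int_{|x-y|>R}T(x,y)\,d\mu(y)\le1/20$ for all $x$. As the kernel of $T$ is bounded,

$$\int_B\mu(B\cap D(x,R))\,d\mu(x)\ge\mu(B)/C.$$

The integrand is bounded as well. Hence there is $c>0$ such that the set

$$S=\bigcup_k\{x\in B_k:\mu(B_k\cap D(x,R))\ge c\}$$

satisfies $\mu(S\cap B_k)\ge c\mu(B_k)$ for every $k$. It follows that $\mu(B_k)\ge c$ and that

$$\int_Sf^2d\mu\ge c\|f\|^2\qquad\text{whenever }Pf=f.\tag{10}$$

*Step 3: choice of a step function.* Let $N$ be the set of points within distance $R$ of the boundary. Then $\mu(N)=O(\omega^{d-1})$, and property 2 of Lemma 3 gives

$$\tau^-(P\mathbf 1_NP)\le\omega^{1/2-d}\sum_k\frac{\mu(B_k\cap N)}{\mu(B_k)}=O(\omega^{-1/2}).$$

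We also have $\tau^-(P)\ge r^2$. Together with (9), this shows that some $f=P\phi_j/\|P\phi_j\|$ satisfies $\langle f,(h(A)+\mathbf 1_N)f\rangle\le\epsilon_K$, where $0<\epsilon_K\to0$. Put $U=e^{1-A^2}f$. By the definition of $h$,

$$\|f-U\|^2+\|A^2U-U\|^2\le\epsilon_K,\qquad\|U\|^2+\|\nabla U\|^2\le C.\tag{11}$$

By (10), $\int_{S\setminus N}f^2d\mu\ge c/2$ for large $K$.

*Step 4: a local limit.* For $x\notin N$, define

$$\mathcal E(x)=\int_{D(x,R)}\left(\frac{|f-U|^2+|A^2U-U|^2}{\epsilon_K}+U^2+|\nabla U|^2\right)d\mu.$$

Fubini's theorem and (11) give $\int\mathcal E\,d\mu\le C$. So there is $x_K\in S\setminus N$ with $f(x_K)\ne0$ and $\mathcal E(x_K)\le Cf(x_K)^2$.

The functions $U_K(z)=U(x_K+z)/f(x_K)$ are bounded in $H^1(D(0,R))$. Along a subsequence, they converge weakly in $H^1$ and strongly in $L^2$ to a function $U_*$, and $x_K/\omega\to x_*\in\overline\Omega$. Passing to the limit in the weak form of the equation gives

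$$-\nabla\cdot(m(x_*)\nabla U_*)=U_*\qquad\text{in }D(0,R).\tag{12}$$

This elliptic equation has constant coefficients, so $U_*$ is real analytic.

Since $x_K\in S$, the function $f(x_K+z)/f(x_K)$ equals one on a set $E_K\subset D(0,R)$ whose measure is bounded below. The bound on $\mathcal E(x_K)$ then gives $\int_{E_K}|U_*-1|^2\to0$. It follows that $\{U_*=1\}$ has positive measure. By analyticity, $U_*\equiv1$, which contradicts (12). ∎

**Proof of the Corollary.** Return to the original scale and condition on the locations. Almost surely, their empirical measure converges to $\mu$ in Wasserstein distance. Since $\mu$ has no atoms, we can partition $\Omega$ into sets $\Omega_1,\dots,\Omega_n$ of mass $1/n$ so that the map $\psi_n$ sending $\Omega_i$ to $x_i$ converges in measure to the identity.

View each column of the scaled genotype matrix as a function $z$ that is constant on each $\Omega_i$, with $z=0$ at monomorphic loci. Let $\widehat G$ be the average of $z\otimes z$ over loci. A labelling of the sample defines a partition of $\Omega$, and (1) says exactly that this partition is separated for $\widehat G$.

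We first show that $\|\widehat G-G\|\to0$ in probability. The sample allele frequency converges to $\bar p$, so

$$z=\tilde p\circ\psi_n+\chi+o(1)$$

in mean square, where $\chi$ is the Bernoulli noise divided by $\sqrt{\bar p(1-\bar p)}$. Given $p$, this noise is bounded, centered and independent between individuals. Thus $\|\mathbb E[\chi\otimes\chi]\|=O(1/n)$, and the cross terms vanish. Bounded convergence gives $\mathbb E\|\tilde p\circ\psi_n-\tilde p\|^2\to0$. Hence $\mathbb E\widehat G\to G$ in norm. Since $\|z\|\le1$ and the loci are independent, $\mathbb E\|\widehat G-\mathbb E\widehat G\|_{HS}^2\le1/L$.

It remains to show that no operator $\widehat G$ close enough to $G$ has a separated partition into $K$ sets. Otherwise, take a sequence of such operators converging to $G$. Because $G$ is compact and $g(\nu_{K-1})>0$, their first $K-1$ eigenvectors converge along a subsequence to leading eigenvectors of $G$. As $g$ is strictly decreasing, these limits are an admissible choice of $\phi_1,\dots,\phi_{K-1}$. Lemma 1 gives $r^2\ge1/2-o(1)$ for this choice, contrary to Theorem 1. ∎

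**Proof of Theorem 2.** The boundary-crossing argument at the end of this proof is due to Ortega-Cerdà [8]. We first construct a limit space in which it applies to partitions of a habitat.

Suppose that $\|P-\Pi\|\le s<1$ along a subsequence. The trace formula in Lemma 2, with $0\le F\le1$ supported in $(0,1)$, gives $K\ge c\omega^d$. So $\omega\ell$ is bounded. Tile the dilate of a fixed interior ball by cubes of side $\sqrt\omega$. One of these cubes, $Q$, satisfies

$$\int_Q\int P(x,y)|x-y|\,d\mu(y)\,d\mu(x)\le C\mu(Q).\tag{13}$$

Passing to a subsequence, we may assume that $Q/\omega$ shrinks to a point $x_*\in\Omega$. Put $A_0^2=-\nabla\cdot m(x_*)\nabla$ and $|\xi|_*=|m(x_*)^{1/2}\xi|$.

Form the Hilbert ultraproduct of the complex spaces $L^2(\omega\Omega,\mu/\mu(Q))$. Its vectors are norm-bounded sequences, with inner products taken as limits along a free ultrafilter. Let $\mathcal H$ be the closure of the uniformly bounded sequences of functions supported in $Q$.

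Boundary layers of $Q$ are negligible, and the density is asymptotically constant near $Q$. Convolutions therefore define a $*$-representation of $C_0(\mathbb R^d)$ on $\mathcal H$ by Fourier multipliers. Let $E$ be its projection-valued measure, where $E(\mathbb R^d)$ need not be the identity. The unit vector $\mathbf 1_Q$ lies in the range of $E(\{0\})$.

For bounded $a$ supported in $Q$, let $v$ be $(1+A_0^2)^{-1}a$, cut off smoothly between the concentric cubes $2Q$ and $3Q$. The part removed is negligible. The $H^2$ bound for the constant-coefficient resolvent gives $\|(1+A^2)v-a\|=O(\omega^{-1/2})\|a\|$. Hence the two resolvents agree on $\mathcal H$, and $F(A)=\int F(|\xi|_*)\,dE$ there for all $F\in C_0[0,\infty)$. Approximating the indicators in (6) by continuous functions, we find

$$\Pi a=E(|\xi|_*<1)\,a\qquad\text{if }a\in\mathcal H\text{ and }E(|\xi|_*=1)\,a=0.\tag{14}$$

By (13) and Markov's inequality, $\int_Q\int_{Q^c}P\,d\mu\,d\mu=o(\mu(Q))$, so $P$ preserves $\mathcal H$. For $\zeta\in\mathbb R^d$, let $P_\zeta=e^{-i\zeta\cdot x}Pe^{i\zeta\cdot x}$. These projections depend strongly continuously on $\zeta$, since (13) gives

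$$\|(P_\zeta-P_{\zeta'})a\|^2\le C\|a\|_\infty^2|\zeta-\zeta'|.$$

Let $\mathcal H_0$ be the smallest closed subspace containing $\mathbf 1_Q$ and invariant under the multipliers and all $P_\zeta$. It is separable, so some finite measure $\lambda$ has the same null sets as $E$ on $\mathcal H_0$. Applying (14) to $e^{i\zeta\cdot x}a$, we obtain on $\mathcal H_0$

$$\|P_\zeta-E(|\zeta+\xi|_*<1)\|\le s\qquad\text{if }\lambda(|\zeta+\xi|_*=1)=0.\tag{15}$$

Now use $d\ge2$. An ellipsoid meets each of its nontrivial translates in a set of surface measure zero. By Fubini's theorem, there is $\zeta$ with $|\zeta|_*=1$ and

$$\lambda(\{\xi\ne0:|\zeta+\xi|_*=1\})=0.$$

For each $\xi$, the equation $|t\zeta+\xi|_*=1$ has at most two roots. So (15) applies at $t\zeta$ for all but countably many $t$. Let $t\to1$ from above and from below, and take strong limits. The projections

$$\Pi_{\rm out}=E(|\zeta+\xi|_*<1),\qquad\Pi_{\rm in}=\Pi_{\rm out}+E(\{0\})$$

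are then both within distance $s$ of $P_\zeta$.

In particular, $\Pi_{\rm in}P_\zeta\Pi_{\rm in}\ge(1-s)\Pi_{\rm in}$. Hence some $f$ in the range of $P_\zeta$ satisfies $\Pi_{\rm in}f=\mathbf 1_Q$. This vector is nonzero and $\Pi_{\rm out}f=0$. But then $\|f\|=\|(P_\zeta-\Pi_{\rm out})f\|\le s\|f\|$, a contradiction. By (5), $r^2\to0$. ∎

**Proof of Theorem 3.** We may take $\gamma=1$. For $f$ of mean zero, set $Y(x)=\int_0^xf$. Then $\langle f,Gf\rangle=\int_0^1Y^2$. Let the intervals have lengths $c_k$, with maximum $c$.

The condition $Pf=0$ means that $Y$ vanishes at all the endpoints. The sharp Wirtinger inequality on each interval gives $w=c^2/\pi^2$.

The condition $Pf=f$ means that $Y$ is piecewise linear. Let $Y_0=0,Y_1,\dots,Y_K=0$ be its values at the endpoints. Then

$$b=\min_{Y\neq0}\frac{\sum_kc_k(Y_{k-1}^2+Y_{k-1}Y_k+Y_k^2)/3}{\sum_k(Y_k-Y_{k-1})^2/c_k}\le c^2\min_{Y\neq0}\left(\frac{\sum_kY_k^2}{\sum_k(Y_k-Y_{k-1})^2}-\frac16\right),$$

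with equality for equal lengths. This is the classical eigenvalue problem for linear finite elements [16]. The largest eigenvalue of the second-difference matrix of order $K-1$ is $4\cos^2(\pi/2K)$, which proves (3). The right side of (3) decreases with $K$. It exceeds one at $K=5$ and is below one at $K=6$.

Barriers add $(\beta/K)\sum_kY_k^2$ to the quadratic form. This leaves $w$ unchanged and gives (4).

Finally, $\phi_j(x)=\sqrt2\cos(j\pi x)$. Its mean on the $k$th equal interval is

$$\frac{\sin(j\pi/2K)}{j\pi/2K}\;\sqrt2\cos\frac{j\pi(k-1/2)}K.$$

For $1\le j<K$, the discrete cosine vectors on the right are orthonormal under the uniform measure on the intervals. The prefactor is smallest at $j=K-1$, which gives the formula for $r^2$. ∎

## Tables

**Table 1. A linear cline cut into $K$ equal intervals.** Values are computed from Theorem 3. The partition is separated when $b/w>1$.

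| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $b/w$ | 3.290 | 1.645 | 1.246 | 1.083 | 0.9996 | 0.951 | 0.920 | 0.899 | $\pi^2/12$ |
| $r^2$ | 0.811 | 0.684 | 0.615 | 0.573 | 0.545 | 0.524 | 0.509 | 0.497 | $4/\pi^2$ |
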